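\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ms}{\mathrm{ms}}
\newcommand{\as}{\mathrm{as}}
\newcommand{\Winf}{\mathcal{W}_\infty}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\allowdisplaybreaks

\title{Minimal Mean-Square Ultimate Bounds in Stochastic $\Winf$ Control\\ via Linear Time-Invariant Output Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper minimizes the worst-case mean-square ultimate bound of a linear It\^o system with additive noise, over all linear time-invariant output-feedback controllers that meet a given $\Winf$ index. The disturbance is persistent and may depend on the past of the noise. For disturbances bounded in mean square, we give an exact convex formula for the ultimate bound and semidefinite programs whose values converge to its infimum. For disturbances bounded almost surely, the limit is within a factor $\pi/2$ of the infimum, and approximating that infimum within any smaller constant factor is NP-hard. For regular problems, accuracy $\varepsilon$ requires a controller order and a program size polynomial in $1/\varepsilon$ and in a parameter that bounds the dimensions and conditioning of the data.
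\end{abstract}

\noindent\textbf{Keywords:} Stochastic Control, Robust Control, $\Winf$ Control, Dynamic Output Feedback, Ultimate Boundedness, Semidefinite Programming.

\section{Introduction}

The $\Winf$ framework measures performance in a Sobolev norm, so that both a signal and its derivative are penalized \citep{aliyu,cardoso21}. \citet{cardoso26} have carried it over to linear It\^o systems by applying that norm to the expected state. Their Theorem~1 gives sufficient linear matrix inequality (LMI) conditions for a controller of the order of the plant. Its conclusions are a dissipation inequality and an ultimate bound of the form
\begin{equation}\label{eq:source}
\limsup_{t\to\infty}\E|X(t)|^2\le \frac{c_1\|w\|_{\cL_\infty}^2+\tr N}{c_2},
\end{equation}
where $X$ is the closed-loop state and $w$ the disturbance. Their semidefinite program (SDP) minimizes $\tr N$. However, $c_1$ and $c_2$ also depend on the design, and the measurement noise is absent from the closed loop that is analyzed. The theorem thus leaves open how small the ultimate bound can be, and how to approach that value.

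Parts of this question have been studied separately. Without a persistent disturbance, it is a mixed $\mathcal H_2/\mathcal H_\infty$ problem. Convergent finite-dimensional approximations of the Youla parameter are known for that problem \citep{scherer,hindi}, as is an exact solution in a full-information setting \citep{malik}. Without noise, it is a peak-to-peak problem \citep{dahleh}. For Euclidean norms it is usually treated with invariant ellipsoids \citep{abedor,peregudin}, which can be arbitrarily conservative \citep{venkatesh}. Noise and causal disturbances act together in the analysis of \citet{zhou94}, but there the disturbance and the output are measured by their average power. \citet{kotsalis} combine noise with set-bounded disturbances on a finite horizon.

The closest result we know of is that of \citet{juditsky}. For noise-free discrete-time systems on a finite horizon, they synthesize controllers using a convex bound on the peak-to-peak gain that is tight within $\sqrt{\pi/2}$. The constant comes from the little Grothendieck inequality \citep{rietz,nesterov}. In the presence of noise, a disturbance can push the state in the direction in which the noise has already moved it. The two effects then do not add, and separating them by the triangle inequality guarantees only a factor $\pi$ in the second moment, instead of $\pi/2$. The present work computes this interaction exactly, and does so in continuous time, on an infinite horizon and under the $\Winf$ constraint.

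Throughout, the noise is additive and optimality refers to linear time-invariant (LTI) controllers of arbitrary finite order. There are three contributions.
(i) We derive an exact convex formula for the worst ultimate bound under adapted disturbances with $\E|w(t)|^2\le\rho^2$. For disturbances with $|w(t)|\le\rho$ almost surely, the formula is tight within $\pi/2$.
(ii) We give a family of SDPs that has a feasible member if and only if the $\Winf$ index is achievable. Their values converge to the optimal bound for the first class of disturbances. For regular problems, their size is polynomial in the inverse accuracy and in a conditioning parameter $\kappa$.
(iii) For the second class, we show that no constant factor below $\pi/2$ is attainable in polynomial time unless $\mathrm P=\mathrm{NP}$, by a reduction from a theorem of \citet{briet}. For regular problems with a regulated output of fixed dimension, the optimum itself can be approached in time polynomial in $\kappa$ and the inverse accuracy.

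\paragraph{Notation and definitions:}
A prime denotes transposition, and inequalities between symmetric matrices refer to definiteness. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the spectral norm. Functions on $\R_{\ge0}$ are extended by zero to negative times. Their $\cL_1$ and $\cL_2$ norms, based on $|\cdot|$, are $\|\cdot\|_1$ and $\|\cdot\|_2$, and a hat denotes the Laplace transform. The set of real, rational, proper and stable transfer matrices is $\mathcal{RH}_\infty$. For transfer matrices, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the $\mathcal H_2$ and $\mathcal H_\infty$ norms. Constants implied by $O(\cdot)$ are absolute, and $c\triangleq\sqrt{2/\pi}$.

\section{Preliminaries}

Consider the plant
\begin{equation}\label{eq:plant}
\begin{cases}
dx=(Ax+Bu+Dw)\,dt+E_x\,dm,\qquad x(0)=x_0,\\
dy=A_yx\,dt+E_y\,dm,\\
z=\E x,\qquad \zeta=C_\zeta x+D_\zeta u,
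\end{cases}
\end{equation}
with $(A,B)$ stabilizable and $(A,A_y)$ detectable. The standard Brownian motion $m$ collects the process and measurement noises, $y$ is the integrated measurement, and $w$ is progressively measurable. Dimensions are denoted by $n_x$, $n_y$, and so on.

The ultimate bound is measured on the regulated output $\zeta$, for instance $\zeta=x$ or $\zeta=(x,u)$. The controller state is left out of $\zeta$ because it can be rescaled at will. The controllers are
\begin{equation}\label{eq:ctrl}
\cK:\quad dx_f=A_fx_f\,dt+B_f\,dy,\qquad u\,dt=C_fx_f\,dt+D_f\,dy,
\end{equation}
of any order, with $D_\zeta D_fE_y=0$ so that $\zeta$ contains no white noise. With $X=(x,x_f)$, the closed loop is $dX=(A_cX+D_cw)dt+E_c\,dm$, $\zeta=C_cX$. Given weights $\Gamma_0,\Gamma_1>0$, define
\begin{gather*}
G(t)=C_ce^{A_ct}D_c,\qquad H(t)=C_ce^{A_ct}E_c,\\
T(s)=W(s)\begin{bmatrix}I&0\end{bmatrix}(sI-A_c)^{-1}D_c,\qquad
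W(s)=\begin{bmatrix}\Gamma_0^{1/2}\\ s\Gamma_1^{1/2}\end{bmatrix}.
\end{gather*}
From zero initial conditions, $\|T\|_\infty$ is the gain from $\|\E w\|_2$ to the Sobolev norm $(\int_0^\infty (z'\Gamma_0z+\dot z'\Gamma_1\dot z)\,dt)^{1/2}$. Fix a $\Winf$ index $\gamma>0$. We call $\cK$ \emph{admissible} if $A_c$ is Hurwitz and $\|T\|_\infty<\gamma$.

The strict bounded real lemma \citep{zdg} states that a realization $(A_T,B_T,C_T,D_T)$ with $A_T$ Hurwitz has $\mathcal H_\infty$ norm less than $\gamma$ if and only if there is a $P$ with
\begin{equation}\label{eq:brl}
P>0,\qquad
\begin{bmatrix}A_T'P+PA_T&PB_T&C_T'\\ B_T'P&-\gamma^2I&D_T'\\ C_T&D_T&-I\end{bmatrix}<0 .
\end{equation}
Apply it to the closed loop and put $v=X'PX$. By It\^o's formula, every admissible controller satisfies, for some $a>0$,
\begin{equation}\label{eq:diss}
\tfrac{d}{dt}\E v\le-a\,\E|X|^2+\gamma^2\E|w|^2+\tr(E_c'PE_c).
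\end{equation}
This is the dissipation property required by \citet{cardoso26}.

Fix $\rho>0$. The class $\ms$ consists of the disturbances with $\E|w(t)|^2\le\rho^2$ for all $t$. The class $\as$ consists of those with $|w(t)|\le\rho$ almost surely for all $t$. For $\bullet\in\{\ms,\as\}$, define
\[
U_\bullet(\cK)=\sup_{w\text{ in class }\bullet}\ \limsup_{t\to\infty}\E|\zeta(t)|^2,
\qquad U_\bullet^*=\inf_{\cK\text{ admissible}}U_\bullet(\cK).
\]
Suprema over $w$ also range over the filtered probability space carrying $m$ and $w$, so the disturbance may randomize. We write $U_\bullet^*(\rho)$ when the radius matters.

We use the Youla parametrization \citep[Ch.~12]{zdg}. Choose $F$ and $L$ such that $A_F=A+BF$ and $A_L=A+LA_y$ are Hurwitz. For $Q\in\mathcal{RH}_\infty$ with $D_\zeta Q(\infty)E_y=0$, let $\cK_Q$ be the controller
\[
dx_o=(Ax_o+Bu)\,dt-L\,dr,\qquad dr=dy-A_yx_o\,dt,\qquad u=Fx_o+Q\dot r .
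\]
Each $\cK_Q$ is stabilizing, and every stabilizing controller \eqref{eq:ctrl} has the same closed-loop maps as some $\cK_Q$. These maps are
\begin{equation}\label{eq:youla}
\hat G[Q]=\hat G[0]+S_\zeta QY_w,\qquad
\hat H[Q]=\hat H[0]+S_\zeta QY_m,\qquad
T[Q]=T[0]+S_zQY_w,
\end{equation}
where
\begin{align*}
S_\zeta&=(C_\zeta+D_\zeta F)(sI-A_F)^{-1}B+D_\zeta,& S_z&=W(s)(sI-A_F)^{-1}B,\\
Y_m&=A_y(sI-A_L)^{-1}(E_x+LE_y)+E_y,& Y_w&=A_y(sI-A_L)^{-1}D.
\end{align*}
The maps at $Q=0$ have realizations with state matrix $\left[\begin{smallmatrix}A_F&-BF\\0&A_L\end{smallmatrix}\right]$.

Let $b_k$ be the orthonormal Laguerre functions, $\hat b_k(s)=\sqrt2\,\sigma^k/(1+s)$ with $\sigma=(1-s)/(1+s)$. Put
\[
\cQ_\nu=\Big\{\textstyle\sum_{k<\nu}Q_k\hat b_k:\ Q_k\in\R^{n_u\times n_y}\Big\}.
\]
For $0<a\le1/2$, we have $|\sigma|\le(1+a)/(1-a)\le e^{3a}$ on the line $\operatorname{Re}s=-a$. Parseval's identity, followed by Cauchy--Schwarz with $a=1/(2k+2)$, gives
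\begin{equation}\label{eq:lag}
\|e^{at}b_k\|_2\le\sqrt2\,e^{3ak},\qquad \|b_k\|_1\le7\sqrt{k+1}.
\end{equation}

The following conditions are used only for the bounds on order and complexity. For $\kappa\ge2$, the problem is \emph{$\kappa$-regular} if:
\begin{enumerate}
\item[(R1)] all dimensions, the numbers $\gamma,\rho,1/\rho$, and the norms of the plant matrices and of $\Gamma_0,\Gamma_1,F,L$ are at most $\kappa$, and $\|e^{A_Ft}\|,\|e^{A_Lt}\|\le\kappa e^{-t/\kappa}$;
\item[(R2)] $S_\zeta^*S_\zeta\ge\kappa^{-2}I$ and $Y_mY_m^*\ge\kappa^{-2}I$ on the imaginary axis;
\item[(R3)] some admissible controller has $\|T\|_\infty\le\gamma-1/\kappa$ and $U_\ms\le\kappa$.
\end{enumerate}
A problem that has an admissible controller and satisfies the usual rank conditions of LQG control is $\kappa$-regular for some $\kappa$.

\section{The Worst-Case Mean-Square Ultimate Bound}

We first express $U_\bullet$ through the impulse responses. Let $\mathbb B=\cL_1\times\cL_2$, with norm $\rho\|G\|_1+\|H\|_2$. For $(G,H)\in\mathbb B$, define
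\begin{equation}\label{eq:phi}
\varphi_\bullet(G,H)=\sup_{t>0,\ w\text{ in class }\bullet}
\Big(\E\Big|\int_0^tG(t-\tau)w(\tau)\,d\tau+\int_0^tH(t-\tau)\,dm(\tau)\Big|^2\Big)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:semi}
The map $\varphi_\bullet$ is a seminorm, and $\|H\|_2\le\varphi_\bullet(G,H)\le\rho\|G\|_1+\|H\|_2$. It does not increase when $(G,H)$ is multiplied by $e^{-\delta t}$, $\delta>0$, or convolved with a probability density on $\R_{\ge0}$. For every stabilizing controller, $U_\bullet(\cK)=\varphi_\bullet(G,H)^2$.
\end{lemma}

\begin{proof}
The map is a supremum of seminorms. The lower bound follows by taking $w=0$, and the upper bound from Minkowski's inequality and the It\^o isometry.

Delaying both kernels leaves \eqref{eq:phi} unchanged. Truncating both to $[0,\tau]$ does not increase it, since for $t>\tau$ we may restart the clock at $t-\tau$. Multiplication by $e^{-\delta t}$ is an average of truncations, and convolution with a density is an average of delays. Jensen's inequality for the continuous seminorm $\varphi_\bullet$ gives the second claim.

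The response to the initial state tends to zero, so $U_\bullet\le\varphi_\bullet^2$. Conversely, take any $t$ and $w$ in \eqref{eq:phi} and any $t_1>t$. Precede $[0,t]$ by an interval of length $t_1-t$ with $w=0$ and independent noise. This adds an independent centered term to the output, so its second moment does not decrease. Now concatenate independent copies of this block. At each time $kt_1$, the earlier blocks contribute at most $\rho\int_{t_1}^\infty|G|+(\int_{t_1}^\infty|H|^2)^{1/2}$ in root mean square. Letting $t_1\to\infty$ gives $U_\bullet\ge\varphi_\bullet^2$.
\end{proof}

We next introduce a sampled problem. For $h>0$ and $j=1,\dots,J$, let
\[
I_j=[(j-1)h,jh),\qquad G_j=\int_{I_j}G,\qquad H_j=h^{-1/2}\int_{I_j}H .
\]
Let $\bar G$ and $\bar H$ equal the averages of $G$ and $H$ on each $I_j$, and zero on $[Jh,\infty)$. A \emph{strategy} is a family of square-integrable random vectors $(w_j,g_j)_{j\le J}$ in which each $g_j$ is standard Gaussian and independent of $\{w_i:i\ge j\}\cup\{g_i:i>j\}$. Larger indices stand for earlier times. Put
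\[
\xi_J=0,\qquad \xi_{j-1}=\xi_j+G_jw_j+H_jg_j .
\]
Let $V_\bullet$ be the supremum of $\E|\xi_0|^2$ over the strategies whose $w_j$ obey the bound of class $\bullet$.

\begin{lemma}\label{lem:sample}
We have $\varphi_\bullet(\bar G(\cdot-h),\bar H)\le\sqrt{V_\bullet}\le\varphi_\bullet(\bar G,\bar H)$. Hence $V_\bullet\to\varphi_\bullet(G,H)^2$ as $h\to0$ and $Jh\to\infty$.
\end{lemma}

\begin{proof}
Let $g_j$ be the normalized increment of $m$ over $t-I_j$. For the right inequality, take $t=Jh$ and hold $w=w_j$ on $t-I_j$, drawing $w_j$ from its conditional law given the earlier variables.

For the left inequality, we may assume $t\ge(J+1)h$ by prefixing an interval as above. Let $w_j$ be the average of $w$ over $t-I_{j+1}$. This is a strategy, it obeys the same bound as $w$, and its $\xi_0$ is the output in \eqref{eq:phi} for the pair $(\bar G(\cdot-h),\bar H)$. Finally, both pairs converge to $(G,H)$ in $\mathbb B$.
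\end{proof}

For an integrable function $\lambda>0$, define
\[
R_\lambda(t)=I-\int_0^t\frac{G(\tau)G(\tau)'}{\lambda(\tau)}\,d\tau ,
\]
and let
\begin{equation}\label{eq:Phi}
\Phi_\rho(G,H)=\inf_{\lambda:\ R_\lambda(\infty)>0}\ \int_0^\infty\Big(\rho^2\lambda(t)+\tr\big(H(t)'R_\lambda(t)^{-1}H(t)\big)\Big)dt .
\end{equation}
For $H=0$, this is the classical multiplier bound for reachable sets \citep{kurzhanski,bental}. The factor $R_\lambda(t)^{-1}$ accounts for the amplification, by the disturbance, of noise that entered $t$ time units earlier. The following lemma shows that nothing is lost in this account.

\begin{lemma}\label{lem:exact}
For every $(G,H)\in\mathbb B$, we have $\varphi_\ms(G,H)^2=\Phi_\rho(G,H)$.
\end{lemma}

\begin{proof}
\emph{Upper bound.} Fix $t$, $w$ and a feasible $\lambda$. For $0\le\tau\le t$, let $d\xi=Gw\,d\tau+H\,dm$, $\xi(0)=0$, and $\Pi=R_\lambda^{-1}$, where $G,H,\lambda,R_\lambda$ are evaluated at $t-\tau$. Then $d\Pi/d\tau=-\Pi GG'\Pi/\lambda$, and It\^o's formula gives
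\[
\frac{d}{d\tau}\E\,\xi'\Pi\xi
=\E\Big(2\xi'\Pi Gw-\frac{|G'\Pi\xi|^2}{\lambda}\Big)+\tr(H'\Pi H)
\le\lambda\,\E|w|^2+\tr(H'\Pi H).
\]
At $\tau=t$, we have $\Pi=I$ and $\xi$ is the output in \eqref{eq:phi}. Integration gives $\varphi_\ms^2\le\Phi_\rho$.

\emph{Continuity of $\Phi_\rho$.} The map $(M,\ell)\mapsto MM'/\ell$ is matrix convex. The map $(M,R)\mapsto\tr(M'R^{-1}M)$ is convex, and nonincreasing in $R$. Therefore \eqref{eq:Phi} is a jointly convex problem in $(G,H,\lambda)$. The substitution $(aG,aH,a^2\lambda)$ multiplies its cost by $a^2$, so $\sqrt{\Phi_\rho}$ is a seminorm.

For $0<\theta<1$, the choice $\lambda=|G|\,\|G\|_1/\theta+\eta e^{-t}$ gives $R_\lambda\ge(1-\theta)I$. Letting $\eta\to0$ and optimizing $\theta$ yields $\sqrt{\Phi_\rho}\le\rho\|G\|_1+\|H\|_2$. Hence $\Phi_\rho$ is continuous on $\mathbb B$.

\emph{Lower bound.} Let $\mathcal C$ be the convex set of matrices $\Sigma\ge0$, indexed by $(w,g)$, with $\Sigma_{gg}=I$ and $\Sigma_{w_ig_j}=0$ for $i\ge j$. The second-moment matrix of any strategy lies in $\mathcal C$. Conversely, a centered Gaussian vector with covariance in $\mathcal C$ is a strategy. With $\Xi=[G_1\cdots G_J\ H_1\cdots H_J]$, it follows that
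\begin{equation}\label{eq:cov}
V_\ms=\max\{\tr(\Xi\Sigma\Xi'):\ \Sigma\in\mathcal C,\ \tr\Sigma_{w_jw_j}\le\rho^2\text{ for all }j\}.
\end{equation}
The trace constraints hold strictly at $w=0$. By Lagrange duality, there are $\ell_j\ge0$ with
\[
V_\ms=\rho^2\sum_j\ell_j+\sup\ \E\Big(|\xi_0|^2-\sum_j\ell_j|w_j|^2\Big),
\]
where the supremum is over all strategies. Since it is finite, scaling deterministic $w_j$ shows that $|\sum G_jw_j|^2\le\sum\ell_j|w_j|^2$ for all vectors $w_j$.

Increase each $\ell_j$ by $\eta>0$. This does not increase the supremum, and it makes all the matrices $R_j=I-\sum_{i\le j}G_iG_i'/\ell_i$ positive definite. Consider the strategy $w_j=G_j'R_j^{-1}\xi_j/\ell_j$. It gives $\xi_j+G_jw_j=R_{j-1}R_j^{-1}\xi_j$, and so
\[
\E\big(\xi_{j-1}'R_{j-1}^{-1}\xi_{j-1}-\ell_j|w_j|^2\big)=\E\,\xi_j'R_j^{-1}\xi_j+\tr(H_j'R_{j-1}^{-1}H_j).
\]
Summing over $j$ yields
\[
V_\ms+J\rho^2\eta\ge\sum_j\big(\rho^2\ell_j+\tr(H_j'R_{j-1}^{-1}H_j)\big).
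\]
Take $\lambda=\ell_j/h$ on $I_j+h$, and $\lambda=\eta e^{-t}$ elsewhere. For the kernel $\bar G(\cdot-h)$, we then have $R_\lambda\ge R_{j-1}$ on $I_j$ and $R_\lambda(\infty)=R_J>0$. Letting $\eta\to0$ gives $V_\ms\ge\Phi_\rho(\bar G(\cdot-h),\bar H)$. Lemma~\ref{lem:sample} and the continuity of $\Phi_\rho$ complete the proof.
\end{proof}

The worst strategy in \eqref{eq:cov} is Gaussian, hence unbounded. We round it by the Gaussian projection argument of \citet{rietz}. The rounding must respect causality and preserve the correlation with the noise.

\begin{lemma}\label{lem:round}
For every $(G,H)\in\mathbb B$,
\[
\tfrac2\pi\,\Phi_\rho(G,H)\le\Phi_{c\rho}(G,H)\le\varphi_\as(G,H)^2\le\Phi_\rho(G,H).
\]
\end{lemma}

\begin{proof}
The first inequality follows from \eqref{eq:Phi}, and the last from Lemma~\ref{lem:exact}. For the middle one, take a centered Gaussian strategy that attains \eqref{eq:cov} at radius $c\rho$.

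Fix $j$ with $w_j\ne0$. Write $w_j=Me$, where $e$ is a standard Gaussian vector that is a linear function of $w_j$. Then $|M|\le c\rho$. The set of matrices $\{\E f(e)e':\ |f|\le\rho\}$ is convex and compact, and its support function is $Z\mapsto\rho\,\E|Ze|$. If $|Z|=1$ and $Z$ has singular values $s_i$, concavity of the square root gives
\[
\E|Ze|=\E\Big(\sum_is_i^2e_i^2\Big)^{1/2}\ge\sum_is_i^2\,\E|e_i|=c .
\]
The set therefore contains the ball of radius $c\rho$, and in particular $M$.

Thus there is a function $\tilde w_j$ of $w_j$ with $|\tilde w_j|\le\rho$ and $\E(\tilde w_j-w_j)e'=0$. If $w_j=0$, take $\tilde w_j=0$. The family $(\tilde w_j,g_j)$ is again a strategy. The vector $\xi_0$ is a linear function of $e$ plus a centered vector independent of $e$, so $\E(\tilde w_j-w_j)\xi_0'=0$. Consequently,
\[
\E\Big|\xi_0+\sum_jG_j(\tilde w_j-w_j)\Big|^2\ge\E|\xi_0|^2 .
\]
Hence $V_\as$ at radius $\rho$ is at least $V_\ms$ at radius $c\rho$. Lemmas~\ref{lem:sample} and \ref{lem:exact} give the claim.
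\end{proof}

The last lemma bounds the order of a nearly optimal controller, for either class.

\begin{lemma}\label{lem:order}
Let the problem be $\kappa$-regular, let $0<\varepsilon<1$, and put $\eta=\varepsilon/(8\kappa^2)$. There are $\nu\le(\kappa/\varepsilon)^{O(1)}$ and $Q\in\cQ_\nu$ such that
\[
\|Q\|_2\le\kappa^{O(1)},\qquad \|T[Q]\|_\infty\le\gamma-\eta,\qquad U_\bullet(\cK_Q)\le U_\bullet^*+\varepsilon .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:semi} and \eqref{eq:youla}, both $U_\bullet(\cK_Q)$ and $\|T[Q]\|_\infty$ are convex in $Q$. Mix an $\varepsilon/4$-optimal parameter with that of (R3), giving the latter the weight $\varepsilon/(4\kappa)$. The resulting $Q$ satisfies
\[
\|T[Q]\|_\infty\le\gamma-2\eta,\qquad \|H[Q]\|_2^2\le U_\bullet(\cK_Q)\le U_\bullet^*+\varepsilon/2\le\kappa+1 .
\]
By (R2), $\|Q\|_2\le\kappa^2\|H[Q]-H[0]\|_2\le\kappa^{O(1)}$.

In terms of the entries $Q_{ab}$, each map in \eqref{eq:youla} has the form
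\begin{equation}\label{eq:entry}
Z[Q]=Z[0]+\sum_{a,b}Q_{ab}Z_{ab}.
\end{equation}
By (R1), each of $Z[0]$ and $Z_{ab}$ is a constant of norm $\kappa^{O(1)}$ plus the transform of a function that is bounded, together with its derivative, by $\kappa^{O(1)}e^{-t/(2\kappa)}$. We modify $Q$ in three steps, none of which increases $\|Q\|_2$. Let $0<\delta<1$.

First, put $Q^{(1)}(s)=Q(s+\delta)$. Its impulse response has $\cL_1$ norm at most $\|Q\|_2/\sqrt{2\delta}$. We have
\[
Z[Q^{(1)}](s)-Z[Q](s+\delta)=Z[0](s)-Z[0](s+\delta)+\sum_{a,b}Q^{(1)}_{ab}(s)\big(Z_{ab}(s)-Z_{ab}(s+\delta)\big).
\]
Since $1-e^{-\delta t}\le\delta t$, Young's inequality bounds the impulse response of the right side by $\kappa^{O(1)}\sqrt\delta$ in $\cL_1$ and in $\cL_2$. The shift $s\mapsto s+\delta$ increases neither the $\mathcal H_\infty$ norm nor, by Lemma~\ref{lem:semi}, the seminorm $\varphi_\bullet$. Thus $\varphi_\bullet$ and $\|T\|_\infty$ grow by at most $\kappa^{O(1)}\sqrt\delta$.

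Second, put $Q^{(2)}=\Theta Q^{(1)}$, where $\Theta(s)=(1+\delta s)^{-5}$ is the transform of a probability density with mean $5\delta$. Then
\[
Z[Q^{(2)}]=\Theta Z[Q^{(1)}]+(1-\Theta)Z[0].
\]
A delay by $\tau$ changes $(G[0],H[0])$ by at most $\kappa^{O(1)}(\tau+\sqrt\tau)$ in $\mathbb B$. By Lemma~\ref{lem:semi}, $\varphi_\bullet$ therefore grows by at most $\kappa^{O(1)}\sqrt\delta$. The change in $T$ is $(\Theta-1)S_zQ^{(1)}Y_w$. Its norm obeys the same bound, because $|1-\Theta(i\omega)|\le5\delta|\omega|$, $\|sY_w\|_\infty\le\kappa^{O(1)}$ and $\|Q^{(1)}\|_\infty\le\kappa^{O(1)}\delta^{-1/2}$.

Third, expand $Q^{(2)}=\sum_kQ_k\hat b_k$. The $Q_k$ are the Taylor coefficients of $(1+s)Q^{(2)}(s)/\sqrt2$ in the variable $\sigma$, and $d/d\sigma=-\frac12(1+s)^2\,d/ds$. On $\operatorname{Re}s\ge0$, the function $Q^{(1)}$ and its first two derivatives are bounded by $(\kappa/\delta)^{O(1)}$. So are the products of $(1+s)^5$ with $\Theta$ and its first two derivatives. The second derivative in $\sigma$ is therefore bounded by $(\kappa/\delta)^{O(1)}$ on the unit disk. Parseval's identity and Cauchy--Schwarz give, for $\nu\ge2$,
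\[
\sum_{k\ge2}k^4|Q_k|^2\le(\kappa/\delta)^{O(1)},\qquad
\sum_{k\ge\nu}\sqrt{k+1}\,|Q_k|\le(\kappa/\delta)^{O(1)}/\nu .
\]
By \eqref{eq:lag} and \eqref{eq:entry}, dropping the terms with $k\ge\nu$ changes $\varphi_\bullet$ and $\|T\|_\infty$ by at most $(\kappa/\delta)^{O(1)}/\nu$. It remains to take $1/\delta$, and then $\nu$, to be sufficiently large fixed powers of $\kappa/\varepsilon$.
\end{proof}

\section{LMI-Based Synthesis of Near-Optimal Output-Feedback Controllers}

We now turn \eqref{eq:Phi} into a finite SDP. Choose integers $\nu,J\ge1$, a step $0<h\le1$, and $0<\alpha\le1/2$ such that $A_F+\alpha I$ and $A_L+\alpha I$ are Hurwitz. In this section, $I_{J+1}$ denotes the whole tail $[Jh,\infty)$. Define a probability density $p_j$ on each $I_j$ by
\[
p_j=1/h\quad(j\le J),\qquad p_{J+1}(t)=\alpha e^{-\alpha(t-Jh)} .
\]

For $Q\in\cQ_\nu$, all entries of the maps \eqref{eq:youla} have the common denominator $\det(sI-A_F)\det(sI-A_L)(s+1)^\nu$, and their numerators are affine in $Q$. This has two consequences. First, the block companion realization of $T[Q]$ has fixed matrices $A_T,B_T$, with $A_T$ Hurwitz, while $C_T,D_T$ are affine in $Q$. Thus \eqref{eq:brl} is an LMI in $(P,Q)$, as in \citet{hindi}.

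Second, the entries of $G[Q]$ and $H[Q]$ lie in a fixed function space of dimension $2n_x+\nu$. Expand $G[Q]$ in a basis of this space that is orthonormal in $\cL_2(I_j,dt/p_j)$, and place the coefficient matrices side by side. Do the same for $H[Q]$ in $\cL_2(I_j,dt)$. This gives matrices $\mathcal G_j$ and $\mathcal H_j$, affine in $Q$, with
\[
\mathcal G_j\mathcal G_j'=\int_{I_j}\frac{GG'}{p_j}\,dt,\qquad \mathcal H_j\mathcal H_j'=\int_{I_j}HH'\,dt .
\]
The following theorem is the main result.

\begin{theorem}\label{thm:main}
Consider the plant \eqref{eq:plant} and LTI controllers \eqref{eq:ctrl}. With $R_0=I$, let $\mu$ be the value of the SDP
\begin{equation}\label{eq:sdp}
\begin{gathered}
\inf_{Q\in\cQ_\nu,\,P,\,\ell_j,\,R_j,\,N_j}\ \sum_{j=1}^{J+1}\big(\rho^2\ell_j+\tr N_j\big)\qquad\text{subject to \eqref{eq:brl} and}\\
\begin{bmatrix}R_{j-1}-R_j&\mathcal G_j\\ \mathcal G_j'&\ell_jI\end{bmatrix}>0,\qquad
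\begin{bmatrix}N_j&\mathcal H_j'\\ \mathcal H_j&R_j\end{bmatrix}>0,\qquad j=1,\dots,J+1 .
\end{gathered}
\end{equation}
\begin{enumerate}
\item[1)] Every feasible point yields an admissible controller $\cK_Q$ of order at most $n_x+\nu n_y$. It satisfies \eqref{eq:diss} and, for every progressively measurable $w$,
\begin{equation}\label{eq:ub}
\limsup_{t\to\infty}\E|\zeta(t)|^2\le\Big(\sum_j\ell_j\Big)\sup_t\E|w(t)|^2+\sum_j\tr N_j .
\end{equation}
\item[2)] An admissible controller exists if and only if \eqref{eq:sdp} is feasible for some $\nu$. In that case $\mu\ge U_\ms^*$ and, for fixed $\alpha$,
\[
\mu\to U_\ms^*\qquad\text{as }\nu\to\infty,\ h\to0,\ Jh\to\infty .
\]
\item[3)] The limit satisfies
\[
U_\as^*(\rho)\le U_\ms^*(\rho)\le\min\Big\{\frac\pi2\,U_\as^*(\rho),\ U_\as^*\big(\sqrt{\pi/2}\,\rho\big)\Big\}.
\]
\item[4)] If the problem is $\kappa$-regular and $0<\varepsilon<1$, then $\mu\le U_\ms^*+\varepsilon$ for a choice of $\nu,J,1/h,1/\alpha\le(\kappa/\varepsilon)^{O(1)}$ that depends only on $\kappa$ and $\varepsilon$.
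\end{enumerate}
\end{theorem}

\begin{proof}
\emph{1) Guaranteed bound.} The controller is stabilizing, and \eqref{eq:brl} makes it admissible. Put $\lambda=\ell_jp_j$ on $I_j$. Schur complements give
\[
0<R_j<R_{j-1}-\mathcal G_j\mathcal G_j'/\ell_j,\qquad N_j>\mathcal H_j'R_j^{-1}\mathcal H_j .
\]
Hence $R_\lambda\ge R_j$ on $I_j$, and $\int_{I_j}\tr(H'R_\lambda^{-1}H)\le\tr N_j$. Since $\int\lambda=\sum\ell_j$, Lemmas~\ref{lem:semi} and \ref{lem:exact}, applied at any radius that bounds $w$, give \eqref{eq:ub}.

\emph{2) Convergence.} Part 1) shows that feasibility yields an admissible controller and that $\mu\ge U_\ms^*$. For a fixed admissible $Q\in\cQ_\nu$, the infimum over the other variables is $\Psi(G[Q],H[Q])$, where
\[
\Psi(G,H)=\inf_\ell\sum_j\Big(\rho^2\ell_j+\int_{I_j}\tr(H'R_j^{-1}H)\Big),\qquad
R_j=I-\sum_{i\le j}\frac1{\ell_i}\int_{I_i}\frac{GG'}{p_i}.
\]
Here $\ell$ ranges over the positive vectors with $R_{J+1}>0$. As in Lemma~\ref{lem:exact}, $\sqrt\Psi$ is a seminorm. Let $a_j(G)=(\int_{I_j}|G|^2/p_j)^{1/2}$. Letting $\ell_j$ decrease to $a_j\sum_ia_i/\theta$ and optimizing $0<\theta<1$ gives
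\begin{equation}\label{eq:psib}
\sqrt{\Psi(G,H)}\le\rho\sum_ja_j(G)+\|H\|_2 .
\end{equation}

Let $H^+(t)=H(t+h)$ on $[0,Jh)$ and $H^+=0$ afterwards. We claim that
\begin{equation}\label{eq:psic}
\Psi(\bar G,H^+)\le\Phi_\rho(G,H).
\end{equation}
Given a feasible $\lambda$ in \eqref{eq:Phi}, take $\ell_j=\int_{I_j}\lambda$. For $j\le J$, Cauchy--Schwarz gives
\[
\frac1{\ell_j}\int_{I_j}\frac{\bar G\bar G'}{p_j}=\frac{G_jG_j'}{\ell_j}\le\int_{I_j}\frac{GG'}\lambda .
\]
The matrices $R_j$ associated with $\bar G$ thus satisfy $R_j\ge R_\lambda(jh)\ge R_\lambda(t+h)$ for $t\in I_j$, and $R_{J+1}=R_J$. This proves \eqref{eq:psic}.

Let $M_\alpha$ be the largest of the $\cL_2$ norms of $e^{\alpha t}G$, $e^{\alpha t}\dot G$, $e^{\alpha t}H$ and $e^{\alpha t}\dot H$ on $(0,\infty)$. For $j\le J$, Poincar\'e's inequality gives $a_j(G-\bar G)\le h^{3/2}\|\dot G\|_{\cL_2(I_j)}$. Since $h\sum_je^{-2\alpha(j-1)h}\le1/\alpha$, these terms sum to at most $hM_\alpha/\sqrt\alpha$. Moreover,
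\[
a_{J+1}(G-\bar G)\le e^{-\alpha Jh}M_\alpha/\sqrt\alpha,\qquad \|H-H^+\|_2\le(h+e^{-\alpha Jh})M_\alpha .
\]
The triangle inequality, \eqref{eq:psib} and \eqref{eq:psic} now give
\begin{equation}\label{eq:grid}
\sqrt{\Psi(G,H)}\le\sqrt{\Phi_\rho(G,H)}+\frac{(1+\rho)M_\alpha}{\sqrt\alpha}\big(h+e^{-\alpha Jh}\big).
\end{equation}

For $Q\in\cQ_\nu$, the constant $M_\alpha$ is finite, and the spaces $\cQ_\nu$ are nested. It therefore suffices to approximate an arbitrary admissible $Q$ by elements of $\bigcup_\nu\cQ_\nu$, with convergence of $(G,H)$ in $\mathbb B$ and of $T$ in $\mathcal H_\infty$.

The three products in \eqref{eq:youla} are strictly proper, because $Y_w(\infty)=0$ and $D_\zeta Q(\infty)E_y=0$. Replacing $Q$ by $Q/(1+\tau s)$ convolves their impulse responses with an approximate identity as $\tau\to0$. We may thus assume that $Q$ is strictly proper. Then $(1+s)Q(s)$ is analytic in $\sigma$ on the closed unit disk, so the Laguerre coefficients of $Q$ decay geometrically. By \eqref{eq:lag}, the impulse responses of the truncations converge in $\cL_1$ and $\cL_2$. This gives the required approximation, and also feasibility for large $\nu$.

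\emph{3) Almost surely bounded disturbances.} Apply Lemma~\ref{lem:round} at the radii $\rho$ and $\rho/c$, and take infima over admissible controllers.

\emph{4) Polynomial size.} Take $\nu$ and $Q$ from Lemma~\ref{lem:order} at accuracy $\varepsilon/2$, and put $\alpha=1/(4\max\{\kappa,\nu\})$. For $k<\nu$, \eqref{eq:lag} gives $\|e^{\alpha t}b_k\|_2\le3$. The Laguerre functions also satisfy $|b_k(0)|=\sqrt2$ and $\dot b_k=-b_k-2\sum_{i<k}(-1)^{k-i}b_i$. Young's inequality in \eqref{eq:entry} then gives
\begin{equation}\label{eq:M}
M_\alpha\le(\kappa\nu)^{O(1)}\qquad\text{for all }Q\in\cQ_\nu\text{ with }\|Q\|_2\le\kappa^{O(1)}.
\end{equation}
By \eqref{eq:grid}, it suffices to take $1/h$ and $Jh$ to be large fixed powers of $\kappa/\varepsilon$.
\end{proof}

The next theorem shows that the factor $\pi/2$ belongs to the problem and not only to this SDP. The plant data, the weights, $F$, $L$, $\gamma$, $\rho$ and $\kappa$ are now rational and form the input.

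\begin{theorem}\label{thm:cx}
For $\kappa$-regular problems and LTI controllers, the following statements hold.
\begin{enumerate}
\item[1)] Given $0<\varepsilon<1$, one can compute an admissible $\cK$ and a number $b$ with $U_\bullet(\cK)\le b\le U_\bullet^*+\varepsilon$. For $\bullet=\ms$, the time is polynomial in the input length and $\kappa/\varepsilon$. For $\bullet=\as$, it is polynomial in the input length and $(\kappa/\varepsilon)^{n_\zeta}$.
\item[2)] It is NP-hard to approximate $U_\as^*$ within any constant factor smaller than $\pi/2$, even if $\kappa$ is polynomial in $n_x$ and $U_\as^*\ge1/\kappa$.
\item[3)] The supremum of $U_\ms^*/U_\as^*$ over all regular problems with $U_\as^*>0$ is $\pi/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{1) Algorithms.} Here ``polynomial'' means at most $(\kappa/\varepsilon)^{O(1)}$, and it suffices to reach accuracy $O(\varepsilon)$. Take $\nu$ and $\eta$ from Lemma~\ref{lem:order}. Let $\mathcal B\subset\cQ_\nu$ be the ball given by its bound on $\|Q\|_2$, and take $\alpha$ as in \eqref{eq:M}.

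We have $\|G-\bar G\|_1\le\sum_ja_j(G-\bar G)$ and $\|G-G(\cdot-h)\|_1\le\sqrt h\|G\|_2+h\|\dot G\|_1$. Lemmas~\ref{lem:semi} and \ref{lem:sample}, with the estimates preceding \eqref{eq:grid}, give
\[
\big|\sqrt{V_\bullet}-\varphi_\bullet\big|\le\frac{3(1+\rho)M_\alpha}{\sqrt\alpha}\big(\sqrt h+e^{-\alpha Jh}\big).
\]
By \eqref{eq:M}, polynomial $J$ and $1/h$ ensure $|V_\bullet(Q)-U_\bullet(\cK_Q)|\le\varepsilon$ on $\mathcal B$. By (R1), $T[Q]$ has a polynomial Lipschitz constant as a function of $\sigma$ on the unit circle. Hence the maximum $\tau(Q)$ of $\|T[Q]\|$ over a grid of polynomial size is within $\eta/2$ of $\|T[Q]\|_\infty$.

Consider on $\mathcal B$ the convex function
\[
f(Q)=V_\bullet(Q)+\frac{2(\kappa+4)}\eta\max\{0,\tau(Q)-\gamma+\eta\}.
\]
By Lemma~\ref{lem:order}, its minimum is at most $U_\bullet^*+2\varepsilon$. An $\varepsilon$-minimizer has $f\le\kappa+3$, so $\tau(Q)<\gamma-\eta/2$. It is therefore admissible, and $U_\bullet(\cK_Q)\le V_\bullet(Q)+\varepsilon\le U_\bullet^*+4\varepsilon$. An upper estimate of $V_\bullet(Q)+\varepsilon$ serves as $b$.

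The projected subgradient method finds an $\varepsilon$-minimizer in polynomially many steps. It needs, at each iterate, an affine minorant of $f$ on $\mathcal B$ with polynomial slope and error at most $\varepsilon/4$ at that iterate. Singular vectors provide this for $\tau$. For $V_\bullet$, each strategy of the class defines a convex quadratic minorant in $Q$, which depends only on the second moments of the strategy. It thus suffices to compute these moments, to inverse polynomial accuracy, for a nearly optimal strategy.

For $\bullet=\ms$, this is the SDP \eqref{eq:cov}. Its feasible set has polynomial diameter and contains a relative ball of inverse polynomial radius about $\operatorname{diag}(\rho^2I/(2n_w),I)$. The ellipsoid method solves it in polynomial time \citep{gls}.

For $\bullet=\as$, rotate coordinates so that $G_jw_j$ and $H_jg_j$ depend on at most $n_\zeta$ coordinates of $w_j$ and $g_j$. Given $\beta>0$, move those coordinates of $w_j$ to a $\beta$-net of the ball of radius $\rho$, and set the others to zero. Clip those of $g_j$ to $[-1/\beta,1/\beta]$ and round them to $\beta\mathbb Z$. Round both increments to $\beta\mathbb Z^{n_\zeta}$. For every strategy of the class, these operations change $\xi_0$ by at most $\beta$ times a polynomial in root mean square. An inverse polynomial $\beta$ therefore suffices.

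The rounded problem is a Markov decision problem with horizon $J$ and $(\kappa/\varepsilon)^{O(n_\zeta)}$ states, actions and noise values. Since $g_j$ is independent of all earlier variables, backward induction yields a policy that is optimal for it among all strategies. Driven by the rounded state, this policy is a nearly optimal strategy for $V_\as$. Its second moments are obtained from the transition probabilities and the Gaussian means on the rounding cells, within the stated time.

\emph{2) Hardness.} For $v_1,\dots,v_r\in\R^d$, let
\[
\Omega=\max_{|a|=1}\sum_i|a'v_i|=\max_{|s_i|\le1}\Big|\sum_is_iv_i\Big| .
\]
\citet[Theorem~1.3]{briet} prove that approximating $\Omega$ within any constant factor smaller than $\sqrt{\pi/2}$ is NP-hard. After rounding and scaling, we may assume that the $v_i$ are rational and $\frac12\le\sum|v_i|\le1$. Then $\Omega\ge1/(2r)$.

For an integer $k\ge\max\{d,32r^2\}$, let $n_x=rk$ and consider
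\[
\dot x_1=-x_1+w,\qquad \dot x_l=-x_l+x_{l-1}\ \ (l\ge2),\qquad dy=dm,\qquad \zeta=\Big(\sum_iv_ix_{ik},\ u\Big).
\]
Here $u$ is scalar, $\Gamma_0=\Gamma_1=I$, $\rho=1$, $\gamma=n_x+1$, and $F$ and $L$ are zero. Then $S_\zeta^*S_\zeta=1$, $Y_m=1$ and $\|T\|_\infty=\sqrt{n_x}$. Also,
\[
\|e^{At}\|\le e^{-t}\sum_{l<n_x}\frac{t^l}{l!}\le2e^{-t/(2n_x)}.
\]
Since $u$ does not affect $x$, the choice $u=0$ is optimal for both classes. It gives $H=0$ and, apart from a zero row, $G=\sum_iv_i\psi_i$, where $\psi_i$ is the gamma density with mean and variance $ik$. In particular $U_\ms^*\le1$, so the problem is $\kappa$-regular with $\kappa$ polynomial in $n_x$.

The intervals $(ik-k/2,ik+k/2)$ are disjoint. By Chebyshev's inequality, $\psi_i$ has mass at most $4r/k$ outside the $i$-th one. Conditioning each $\psi_i$ on its interval gives a kernel $\tilde G$ with $\|G-\tilde G\|_1\le8r/k$ and $\varphi_\as(\tilde G,0)=\Omega$. By Lemma~\ref{lem:semi},
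\[
\big|\sqrt{U_\as^*}-\Omega\big|\le\frac{8r}k\le\frac{16r^2}k\,\Omega .
\]
In particular $U_\as^*\ge1/(16r^2)$. Taking $k/r^2$ larger than a suitable constant proves the claim.

\emph{3) Sharpness.} Use the same plants. Taking the trace of $R_\lambda(\infty)>0$ gives $\int|\tilde G|^2/\lambda\le d+1$. By Cauchy--Schwarz, $\Phi_1(\tilde G,0)\ge(\sum|v_i|)^2/(d+1)$.

Take $v_i=\theta_i/r$, where the $\theta_i$ are rational unit vectors that become equidistributed as $r\to\infty$. Then $\sum|v_i|=1$, and $\Omega$ tends to the mean absolute value of one coordinate on the unit sphere. That value is $(c+o(1))/\sqrt d$ as $d\to\infty$. Letting $k$, $r$ and $d$ tend to infinity in this order shows that the supremum is at least $\pi/2$. Theorem~\ref{thm:main} gives the reverse inequality.
\end{proof}

\begin{remark}
For $\kappa$-regular problems with polynomial $\kappa$ and $U_\as^*\ge1/\kappa$, the algorithm for $\bullet=\ms$ attains every factor larger than $\pi/2$ in polynomial time. Unless $\mathrm P=\mathrm{NP}$, the approximation threshold of $U_\as^*$ on this class is therefore exactly $\pi/2$. The running times above are polynomial in $\kappa$, not in $\log\kappa$, and we have not optimized the exponents.
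\end{remark}

\section{Illustrative examples}

The following examples can be checked by hand. In all of them, $\rho=1$ and $\Gamma_0=\Gamma_1=I$.

The first shows the interaction of noise and disturbance. Consider the closed loop $dx=(-x+w)dt+dm$ with $\zeta=x$. In \eqref{eq:Phi}, take $\lambda=\beta e^{-at}$ with $0<a<2$, and let $\beta$ decrease to $1/(2-a)$. The cost tends to $(3-a)/(a(2-a))$, which equals $1+\sqrt3/2$ at $a=3-\sqrt3$. From $x_0=0$, the disturbance $w=(\sqrt3-1)x$ belongs to the class $\ms$ and attains this value. Thus $U_\ms=1+\sqrt3/2\approx1.87$. Disturbances independent of the noise reach only $3/2$, whereas the triangle inequality gives about $2.91$.

The second shows that a bound of the form \eqref{eq:source} obtained from one quadratic function can be arbitrarily loose. Let
\[
\dot x_1=-x_1+w,\qquad \dot x_2=a(-x_2+w),\qquad \zeta=x,\qquad 0<a\le1,
\]
with $B=0$ and $\gamma=2$. Then $U_\ms^*=U_\as^*=2$. Suppose that $v=X'PX\ge|\zeta|^2$ satisfies $\dot v\le-c_2v+c_1w^2$ along the noise-free closed loop. The free response of $x_2$ forces $c_2\le2a$. The response to $w=1$ on $[0,1]$ forces $c_1\ge(1-e^{-1})^2>1/3$. The certified bound $c_1/c_2$ therefore exceeds $1/(6a)$, while the value of \eqref{eq:sdp} converges to $2$.

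The third shows that minimizing only the noise term can select a poor controller, even if that minimization is exact. Let
\[
\dot x=-ax+u+w,\qquad dy=x\,dt+dm,\qquad \zeta=(x,u),\qquad \gamma=2/a,\qquad 0<a\le1.
\]
The controller $u=0$ is admissible and is the only control law with $H=0$. Its ultimate bound is $1/a^2$. The controller $-1/(s+1)$ gives the characteristic polynomial $s^2+(1+a)s+1+a$, which is Hurwitz for all $a\in[0,1]$. Its $\Winf$ gain and ultimate bound are therefore bounded uniformly in $a$. For small $a$ it is admissible, so $U_\ms^*$ stays bounded as $a\to0$.

\section{Conclusion}

This work determined the smallest mean-square ultimate bound that LTI output feedback can achieve under a $\Winf$ constraint, for linear It\^o systems with additive noise. For adapted disturbances bounded in mean square, that bound is the limit of explicit SDPs, which have polynomial size for regular, polynomially conditioned problems. For disturbances bounded almost surely, the same limit is within $\pi/2$ of the optimum, and any smaller constant factor is NP-hard to attain. Nonlinear controllers and state-dependent noise are not covered and remain subjects for further study.

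\begin{thebibliography}{99}

\bibitem[Abedor et~al.(1996)]{abedor}
Abedor, J., Nagpal, K., and Poolla, K. (1996). A linear matrix inequality approach to peak-to-peak gain minimization. \emph{Int. J. Robust and Nonlinear Control}, 6, 899--927.

\bibitem[Aliyu and Boukas(2011)]{aliyu}
Aliyu, M.D.S. and Boukas, E.K. (2011). Extending nonlinear $\mathcal H_2$, $\mathcal H_\infty$ optimisation to $\mathcal W_{1,2}$, $\mathcal W_{1,\infty}$ spaces, part I: optimal control. \emph{Int. J. Systems Science}, 42(5), 889--906.

\bibitem[Ben-Tal and Nemirovski(2001)]{bental}
Ben-Tal, A. and Nemirovski, A. (2001). \emph{Lectures on Modern Convex Optimization}. SIAM.

\bibitem[Bri\"et et~al.(2017)]{briet}
Bri\"et, J., Regev, O., and Saket, R. (2017). Tight hardness of the non-commutative Grothendieck problem. \emph{Theory of Computing}, 13. arXiv:1412.4413.

\bibitem[Cardoso et~al.(2021)]{cardoso21}
Cardoso, D.N., Esteban, S.R., and Raffo, G.V. (2021). A robust optimal control approach in the weighted Sobolev space for underactuated mechanical systems. \emph{Automatica}, 125.

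\bibitem[Cardoso and Raffo(2026)]{cardoso26}
Cardoso, D.N. and Raffo, G.V. (2026). Stochastic robust linear $\Winf$ control via dynamic output feedback. arXiv:2608.17910.

\bibitem[Dahleh and Pearson(1987)]{dahleh}
Dahleh, M.A. and Pearson, J.B. (1987). $L^1$-optimal compensators for continuous-time systems. \emph{IEEE Trans. Automatic Control}, 32(10), 889--895.

\bibitem[Gr\"otschel et~al.(1988)]{gls}
Gr\"otschel, M., Lov\'asz, L., and Schrijver, A. (1988). \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.

\bibitem[Hindi et~al.(1998)]{hindi}
Hindi, H.A., Hassibi, B., and Boyd, S.P. (1998). Multiobjective $H_2/H_\infty$-optimal control via finite dimensional $Q$-parametrization and linear matrix inequalities. In \emph{Proc. American Control Conference}.

\bibitem[Juditsky et~al.(2021)]{juditsky}
Juditsky, A., Kotsalis, G., and Nemirovski, A. (2021). Tight computationally efficient approximation of matrix norms with applications. arXiv:2110.04389.

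\bibitem[Kotsalis and Lan(2018)]{kotsalis}
Kotsalis, G. and Lan, G. (2018). Robust affine control of linear stochastic systems. arXiv:1801.00170.

\bibitem[Kurzhanski and V\'alyi(1997)]{kurzhanski}
Kurzhanski, A.B. and V\'alyi, I. (1997). \emph{Ellipsoidal Calculus for Estimation and Control}. Birkh\"auser.

\bibitem[Malik et~al.(2024)]{malik}
Malik, V., Kargin, T., Hajar, J., and Hassibi, B. (2024). Optimal infinite-horizon mixed $H_2/H_\infty$ control. arXiv:2409.20020.

\bibitem[Nesterov(1998)]{nesterov}
Nesterov, Y. (1998). Semidefinite relaxation and nonconvex quadratic optimization. \emph{Optimization Methods and Software}, 9, 141--160.

\bibitem[Peregudin and Furtat(2023)]{peregudin}
Peregudin, A. and Furtat, I. (2023). New dualities in linear systems and optimal output control under bounded disturbances. arXiv:2302.09413.

\bibitem[Rietz(1974)]{rietz}
Rietz, R.E. (1974). A proof of the Grothendieck inequality. \emph{Israel J. Mathematics}, 19, 271--276.

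\bibitem[Scherer(1995)]{scherer}
Scherer, C.W. (1995). Multiobjective $H_2/H_\infty$ control. \emph{IEEE Trans. Automatic Control}, 40(6), 1054--1062.

\bibitem[Venkatesh and Dahleh(1995)]{venkatesh}
Venkatesh, S.R. and Dahleh, M.A. (1995). Does star norm capture $\ell_1$ norm? In \emph{Proc. American Control Conference}.

\bibitem[Zhou et~al.(1996)]{zdg}
Zhou, K., Doyle, J.C., and Glover, K. (1996). \emph{Robust and Optimal Control}. Prentice Hall.

\bibitem[Zhou et~al.(1994)]{zhou94}
Zhou, K., Glover, K., Bodenheimer, B., and Doyle, J. (1994). Mixed $\mathcal H_2$ and $\mathcal H_\infty$ performance objectives I: robust performance analysis. \emph{IEEE Trans. Automatic Control}, 39(8), 1564--1574.

\end{thebibliography}
\end{document}
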